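\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cM{\mathcal{M}}
\newcommand\cP{\mathcal{P}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Causal discovery under mean independence and hidden confounding}
\author{Claude}
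\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Linear Mean-Independent Acyclic Model (LiMIAM) identifies a causal graph without independent disturbances, provided every common cause is observed. We ask how many may be hidden. The answer depends on a distinction that plays no role in the fully observed case. If mean independence is imposed on pairs of disturbances, one hidden confounder can make every causal order fit the data. If each disturbance is mean independent of all its predecessors jointly, then with $p$ observed variables and $k$ hidden confounders the causal coefficients are generically identifiable exactly when $p\ge k+3$, with one exception: for four variables and one confounder there can be three solutions. The graph may be complete, the confounders may be dependent and affect every variable, and no instruments or additional environments are used. For two variables and one confounder, a nonlinear regression function still gives explicit finite bounds on the causal effect.
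\end{abstract}

\maketitle

\section{Introduction}

A linear structural equation model describes causal relations by a weighted directed acyclic graph (DAG). Whether observational data determine the DAG depends on what is assumed about the disturbances. In the Linear Non-Gaussian Acyclic Model (LiNGAM) of \citet{Shimizu2006}, they are independent and non-Gaussian. \citet{Mesters2026} showed that much less is needed. In their Linear Mean-Independent Acyclic Model (LiMIAM), later disturbances are only required to be mean independent of earlier ones, and the DAG remains generically identifiable.

LiMIAM allows unobserved factors to move the variances of several variables together. It does not allow them to move the means. Such hidden confounders are hard to exclude in macroeconomics or biology, and for LiNGAM their effect is well understood. With independent non-Gaussian confounders, the causal order is identifiable and the coefficients are determined up to finitely many choices \citep{Hoyer2008,Salehkaleybar2020,Schkoda2024}. These results rest on diagonal cumulant tensors. Under mean independence the tensors are far from diagonal, and it is not clear that anything survives. This paper asks how many hidden confounders mean independence can tolerate.

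There are two ways to read the assumption. A disturbance may have mean zero given each predecessor separately, or given all of them together. We call these \emph{pairwise} and \emph{sequential} mean independence. The theory of \citet{Mesters2026} uses the first, while their simulations and specification test use the second. With all variables observed, either one identifies the DAG. With hidden variables they separate: the pairwise version fails with one confounder, however many variables are observed.

Our main result is the exact threshold for the sequential version; see Table~\ref{tab:main} and Theorem~\ref{thm:main}. With $p\ge5$ observed variables, one can allow $p-3$ confounders and no more. The solution is then unique, even though every pair of variables may be both adjacent and confounded. For the same graph, LiNGAM with $k$ confounders has $k+1$ solutions. The one-sided dependence among the disturbances is what removes this ambiguity.

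\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
mean independence & dimensions & solutions\\
\hline
pairwise & $k=1$, any $p$ & a continuum, in every causal order\\
sequential & $p\le k+1$ & a continuum, in every causal order\\
sequential & $p=k+2$ & a continuum, in $(p-1)!$ causal orders\\
sequential & $(p,k)=(4,1)$ & at most three, and three occur\\
sequential & all other $p\ge k+3$ & one\\
\hline
\end{tabular}
\medskip
\caption{Coefficient matrices compatible with the law of $p$ observed variables under $k$ hidden confounders. Upper bounds hold generically, and lower bounds hold on open sets of parameters.}
\label{tab:main}
\end{table}

Other approaches to hidden confounding restrict the graph or use additional data. Criteria based on covariances need missing edges \citep{Barber2022,Hochsprung2026}. \citet{Wang2023} allow general dependence between confounded disturbances, but a parent and its child may not be confounded. \citet{Xu2026} use several domains. The closest recent result is that of \citet{Zou2026}, who identify a general confounded DAG through heteroskedasticity. They need at least $p$ auxiliary variables, known not to be effects of the primary variables and uncorrelated with products of distinct errors. We use no auxiliary variables. Their role is played by the first variable in the causal order, which is unknown and is itself confounded.

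Several ingredients of our argument have earlier sources. Finding a source and counting confounders by a rank condition follows \citet{Schkoda2024}, who use different matrices under independence. Separating shocks by linearly independent variances goes back to \citet{Sentana2001} and \citet{Rigobon2003}; see also \citet{Lewbel2012}. The eigenvector computation is that of \citet{Leurgans1993}. \citet{BenMoshe2018} recovers the law of dependent factors from mean-independence restrictions when the loadings are known. In component analysis, \citet{Ribot2025} show that symmetric pairwise mean independence generically identifies an invertible mixing matrix.

Section~\ref{sec:model} sets up the model and states the failure of pairwise restrictions. Section~\ref{sec:ident} establishes the threshold, and Section~\ref{sec:algorithm} collects the steps of the proof into an algorithm. Section~\ref{sec:bounds} gives bounds in the bivariate case. The non-identifiable models are constructed in Appendix~\ref{sec:proofs}.

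\section{Motivation: hidden confounders and the limits of pairwise restrictions}
\label{sec:model}

\subsection{Recursive linear models with hidden confounders}

Let $p\ge2$ and $k\ge1$. We observe $X\in\R^p$ but not $H\in\R^k$. After labeling the variables in causal order,
\begin{equation}\label{eq:sem}
X_j=\sum_{l<j}\beta_{jl}X_l+\lambda_j^\top H+\varepsilon_j,\qquad j=1,\dots,p.
\end{equation}
The vector $\xi=(H,\varepsilon)$ has mean zero and a finite, positive definite covariance matrix $\Omega$. Let $B=(\beta_{jl})$, and let $\Lambda$ have rows $\lambda_j^\top$. Write $a_1,\dots,a_p$ for the columns of $A=(I-B)^{-1}$, and put $\Gamma=A\Lambda$ and $M=(\Gamma\mid A)$. Then
\[
X=M\xi=\Gamma H+\sum_{j=1}^p a_j\varepsilon_j .
\]

\begin{assumption}[Sequential mean independence]\label{ass:seq}
For every $j$,
\[
\E[\varepsilon_j\mid H,\varepsilon_1,\dots,\varepsilon_{j-1}]=0 .
\]
\end{assumption}

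Equivalently, \eqref{eq:sem} is a correctly specified regression of $X_j$ on $H$ and the earlier variables. Dependence among the entries of $H$ is unrestricted. The assumption implies $\Omega=\diag(\Omega_H,D)$ with $D=\diag(D_1,\dots,D_p)$.

A \emph{competitor} is any model of this form, in any causal order and with at most $k$ confounders, that gives the same law of $X$. We mark its ingredients by primes. The matrix $B$ is \emph{identifiable} if $B'=B$ for every competitor. No genericity is required of competitors.

Let $U$ be the column space of $\Gamma$, and let $U_j=U+\spn(a_1,\dots,a_j)$. We say that $\Lambda$ is in \emph{general position} if every set of at most $k$ of its rows is linearly independent. If so, and $k\ge p$, then $U=\R^p$. If $k<p$, no nonzero vector in the column space of $\Lambda$ has $k$ zero entries, and so
\begin{equation}\label{eq:gp}
\dim U=k,\quad\text{and any $p-k$ of the $a_j$ form a basis of $\R^p/U$.}
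\end{equation}

\subsection{Moment zeros and genericity}

Index the moments of $\xi$ by monomials in $t=(s,t_1,\dots,t_p)$, where $s\in\R^k$ corresponds to $H$. A monomial is \emph{forbidden} if it contains some $t_j$ and the last such variable has exponent one. All other monomials are \emph{free}. Under Assumption~\ref{ass:seq}, forbidden moments vanish. For $d\ge3$, let $\Theta_d$ be the vector space whose coordinates are the $\beta_{jl}$ with $l<j$, the entries of $\Lambda$, and the free moments of orders $2,\dots,d$. The parameters of actual models fill a set with nonempty interior, by Lemma~\ref{lem:realize}.

We call $B$ \emph{generically identifiable} if, for some $d$, it is identifiable in every model with finite $d$-th moments whose parameter avoids a fixed proper algebraic subset of $\Theta_d$. A property \emph{occurs robustly} if, for every $d$, each point of some nonempty open subset of $\Theta_d$ is the parameter of a model that has the property and in which $\xi$ has a smooth positive density. Robust non-identifiability rules out generic identifiability. In both notions a competitor must reproduce the entire law of $X$.

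\subsection{Population failure of pairwise mean independence}

Let $k=1$, and write $\varepsilon_0=H$ and $t_0=s$. Hiding the first node of a LiMIAM gives \eqref{eq:sem} with
\begin{equation}\label{eq:pairwise}
\E[\varepsilon_j\mid\varepsilon_i]=0,\qquad 0\le i<j\le p.
\end{equation}
The definitions above carry over, except that the forbidden monomials of degree $r$ are now only the $t_i^{r-1}t_j$ with $i<j$.

\begin{proposition}[Failure with one confounder]\label{prop:pairwise}
Let $k=1$ and $p\ge2$, and replace Assumption~\ref{ass:seq} by \eqref{eq:pairwise}. It occurs robustly that each of the $p!$ causal orders admits a continuum of competitors with distinct coefficient matrices.
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}. Observing more variables therefore does not help. From now on we work under Assumption~\ref{ass:seq}.

\section{Identification under sequential mean independence}
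\label{sec:ident}

We first prove identifiability under explicit conditions. We then show that these conditions are generic above the threshold, and that identifiability fails below it.

\subsection{Detectability conditions}

Let $W_i$ be the smallest linear subspace of $\R^p$ that contains $\E[X\mid X_i]$ almost surely. It is determined by the law of $X$. The source criterion of \citet{Mesters2026}, that all regressions on $X_i$ are linear, says that $\dim W_i=1$.

For $p\ge k+3$, put $m=\min(4,p-k)$, and let $\mathcal E$ be the space of linear combinations of $H_1,\dots,H_k,\varepsilon_1$. A nonzero $\zeta\in\mathcal E$ is a \emph{candidate} if
\[
\E[\zeta\eta^{r-1}]=0\quad\text{for $3\le r\le m$ and all $\eta\in\mathcal E$ with $\E[\zeta\eta]=0$.}
\]
Assumption~\ref{ass:seq} makes $\varepsilon_1$ a candidate.

\begin{assumption}[Detectability]\label{ass:detect}
We have $p\ge k+3$ and $\E\|\xi\|^m<\infty$, the matrix $\Lambda$ is in general position, and:
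\begin{enumerate}
\item[(a)] $\dim W_1=k+1$, and $\dim W_i\ge k+2$ for $i\ge2$;
\item[(b)] the random variables $\E[\varepsilon_j^2\mid X_1]$, $j=2,\dots,p$, are linearly independent;
\item[(c)] every candidate is a multiple of $\varepsilon_1$.
\end{enumerate}
\end{assumption}

For example, (b) holds if $X_1$ is bounded with a density and $\varepsilon_j=e^{\theta_jX_1}u_j$ for $j\ge2$, where the $\theta_j$ are distinct and the $u_j$ are centered, independent of each other and of $(H,\varepsilon_1)$. Lemmas~\ref{lem:source}, \ref{lem:columns} and \ref{lem:moments} are stated under Assumption~\ref{ass:detect} without part (c).

\subsection{Identification of the source and of the remaining graph}

\begin{lemma}[Source detection]\label{lem:source}
Every competitor has exactly $k$ confounders and begins with $X_1$. Moreover, $W:=W_1$ satisfies
\[
W=U\oplus\R a_1=U'\oplus\R a_1'.
\]
\end{lemma}

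\begin{proof}
Suppose the competitor begins with $X_i$. Then $X_i$ is a function of $(H',\varepsilon_i')$, and $\E[X\mid H',\varepsilon_i']=\Gamma'H'+a_i'\varepsilon_i'$. By the tower property, $W_i\subseteq U'+\R a_i'$. This space has dimension at most $k+1$. By (a), we have $i=1$, the inclusion is an equality, $\dim U'=k$, and the sum is direct. The same applies to the true model.
\end{proof}

We can now write
\begin{equation}\label{eq:split}
X=Y+\sum_{j\ge2}a_j\varepsilon_j,\qquad Y:=\Gamma H+a_1\varepsilon_1\in W,\qquad Y_1=X_1,
\end{equation}
and likewise for a competitor, with $Y'$ in the same space $W$. A linear form vanishing on $W$ removes all confounders. The next step needs two such forms, which is the origin of the condition $p-(k+1)\ge2$.

\begin{lemma}[Effects of the later variables]\label{lem:columns}
Every competitor has $a_j'=a_j$ for $j=2,\dots,p$.
\end{lemma}

\begin{proof}
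By \eqref{eq:gp}, any two of $a_2,\dots,a_p$ are linearly independent modulo $W$. Hence generic linear forms $f,g$ vanishing on $W$ have $f(a_j)\neq0$ and distinct ratios $\rho_j=g(a_j)/f(a_j)$ for $j\ge2$. By (b), there is a vector of bounded functions $\psi=(\psi_2,\dots,\psi_p)$ for which $\Psi=(\E[\varepsilon_j^2\psi_l(X_1)])_{j,l\ge2}$ is invertible.

Let $X_-=(X_2,\dots,X_p)$, and let $A_-$ be $A$ without its first row and column. We have $f(X)=\sum_{j\ge2}f(a_j)\varepsilon_j$. Given $(H,\varepsilon_1)$, the variables $\varepsilon_2,\dots,\varepsilon_p$ are centered and uncorrelated. Therefore \eqref{eq:split} gives
\begin{equation}\label{eq:Cf}
C_f:=\E\bigl[X_-\,f(X)\,\psi(X_1)^\top\bigr]=A_-\diag(f(a_j))\,\Psi .
\end{equation}
Thus $C_f$ is invertible, and $C_gC_f^{-1}=A_-\diag(\rho_j)A_-^{-1}$ has distinct eigenvalues.

By Lemma~\ref{lem:source}, a competitor factors the same matrices $C_f$ and $C_g$ as in \eqref{eq:Cf}. Its three factors of $C_f$ are square, hence invertible. So the columns of $A_-'$ also form a basis of eigenvectors of $C_gC_f^{-1}$. For $j\ge2$ the first entries of $a_j$ and $a_j'$ are zero. It follows that $a_j'=c_ja_{\sigma(j)}$ for scalars $c_j$ and a permutation $\sigma$ of $\{2,\dots,p\}$. The $j$-th entry of $a_j'$ is one and $A$ is lower triangular, so $\sigma(j)\le j$ for all $j$. Hence $\sigma$ is the identity and $c_j=1$.
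\end{proof}

\subsection{Identification of the effects of the source}

It remains to locate $a_1$ inside $W$. We recover the moments of $Y$ from products in which no later disturbance appears twice. The following fact, which is essentially the interpolation theorem of \citet{Chung1977}, shows that there are enough of these.

\begin{lemma}[Squarefree products]\label{lem:squarefree}
Let $\ell_1,\dots,\ell_n$ be linear forms on $\R^k$ such that every set of at most $k$ of them is linearly independent, and let $r\ge1$. The products $\ell_I=\prod_{i\in I}\ell_i$ with $|I|=r$ span the forms of degree $r$ if $r\le n-k+1$. They are linearly independent if $r\ge n-k+1$.
\end{lemma}

\begin{proof}
First let $n=r+k-1$. For each $I$, choose $h_I\neq0$ at which the $k-1$ forms outside $I$ vanish. No other $\ell_i$ vanishes there, so $\ell_J(h_I)\ne0$ exactly when $J=I$. The $\binom{r+k-1}{r}$ products are thus independent, and they form a basis by a dimension count. For larger $n$ discard forms, and for smaller $n$ add generic ones.
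\end{proof}

\begin{lemma}[Moments of the hidden part]\label{lem:moments}
For every competitor, $Y$ and $Y'$ have the same moments up to order $m$.
\end{lemma}

\begin{proof}
The vectors $Y'$ and $a_j'\varepsilon_j'$ are conditional expectations of $X$, or differences of these, so their $m$-th moments are finite. Let $\ell_2(x),\dots,\ell_p(x)$ be the entries of $A_-^{-1}x_-$. By \eqref{eq:split} and Lemma~\ref{lem:columns},
\[
\ell_j(X)=\ell_j(Y)+\varepsilon_j=\ell_j(Y')+\varepsilon_j',
\]
where each equality is read in its own model. Let $I\subseteq\{2,\dots,p\}$ and $|I|\le r\le m$, and expand $X_1^{r-|I|}\ell_I(X)$ in either model. If a term contains disturbances indexed by $I$, the last of them in that model's order has exponent one, and the term has mean zero. Hence
\begin{equation}\label{eq:Ymoments}
\E\bigl[Y_1^{r-|I|}\ell_I(Y)\bigr]=\E\bigl[X_1^{r-|I|}\ell_I(X)\bigr]=\E\bigl[(Y_1')^{r-|I|}\ell_I(Y')\bigr].
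\end{equation}

It suffices to show that the products $x_1^{r-|I|}\ell_I$ span the forms of degree $r$ on $W$. A point $x=\Gamma h+a_1e$ of $W$ has coordinates $(x_1,h)$, and in these coordinates $\ell_j=\beta_{j1}x_1+\lambda_j^\top h$. Since $r\le p-k$, Lemma~\ref{lem:squarefree} with $n=p-1$ shows that the products with $|I|=r$ span modulo $x_1$. The multiples of $x_1$ are covered by induction on $r$.
\end{proof}

\begin{theorem}[Identification from the distribution]\label{thm:ident}
Under Assumptions~\ref{ass:seq} and~\ref{ass:detect}, the matrix $B$ is identifiable. If (c) is dropped, the number of possible matrices $B'$ is at most the number of candidates up to scale.
\end{theorem}

\begin{proof}
Given a competitor, let $f$ be the linear form on $W$ with kernel $U'$ and $f(a_1')=1$, so that $f(Y')=\varepsilon_1'$. Let $g$ be a linear form on $W$ with $\E[f(Y')g(Y')]=0$. Then $g(a_1')=0$, so $g(Y')$ is a function of $H'$, and $\E[f(Y')g(Y')^{r-1}]=0$ for $3\le r\le m$. By Lemma~\ref{lem:moments}, the same implication holds for $Y$. Every element of $\mathcal E$ is a linear form in $Y$, so $\zeta=f(Y)$ is a candidate.

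Now $\E[Y\zeta]=\E[Y'f(Y')]=\Var(\varepsilon_1')\,a_1'$. Since the first entry of $a_1'$ is one, the line spanned by $\zeta$ determines $a_1'$. If $\zeta$ is a multiple of $\varepsilon_1$, then $a_1'=a_1$. Lemma~\ref{lem:columns} determines the other columns of $A'$, and $B'=I-(A')^{-1}$.
\end{proof}

\subsection{Genericity of the detectability conditions}

\begin{proposition}[Generic detectability]\label{prop:generic}
Let $p\ge k+3$. Fix any $B$ and any $\Lambda$ in general position. Conditions (a) and (b) hold when the free moments of orders at most $p$ avoid a proper algebraic set. The same is true of (c) if $(p,k)\ne(4,1)$. For $(p,k)=(4,1)$, there are generically at most three candidates up to scale.
\end{proposition}

\begin{proof}
For (a) and (b) we show that certain minors are nonzero polynomials. For this purpose we fix $\Omega$ and assign arbitrary values to the higher free moments.

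\emph{Condition (a).} The vectors $\E[XX_i^r]$, $1\le r\le k+2$, lie in $W_i\subseteq U_i$, and the first is nonzero. The $r$-th vector involves only moments of order $r+1\le p$. For $r\ge2$, set all these to zero except $\E[\varepsilon_i^{r+1}]$ and the free moments $v_l=\E[\xi_l\varepsilon_i^r]$, where $\xi_l$ runs over the entries of $(H,\varepsilon_1,\dots,\varepsilon_{i-1})$. Writing $X_i=\varepsilon_i+\sum_lc_l\xi_l$, we obtain
\[
\E[\xi_lX_i^r]=v_l,\qquad \E[\varepsilon_iX_i^r]=\E[\varepsilon_i^{r+1}]+r\sum_lc_lv_l .
\]
So $\E[XX_i^r]$ can take any value in $U_i$. The $k+2$ vectors therefore generically have rank $\min(k+2,\dim U_i)$. By \eqref{eq:gp}, this is $k+1$ for $i=1$ and $k+2$ otherwise.

\emph{Condition (b).} It suffices that the square matrix with entries $\E[\varepsilon_j^2X_1^r]$, for $2\le j\le p$ and $0\le r\le p-2$, is invertible. Column $0$ is nonzero. For $r\ge1$, set all moments of order $r+2$ to zero except the free moments $\E[\varepsilon_1^r\varepsilon_j^2]$, $j\ge2$. These are then the entries of column $r$, which is therefore arbitrary.

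\emph{Condition (c).} Fix $\Omega$, give $\mathcal E$ the covariance inner product, and let $e$ be the unit vector along $\varepsilon_1$. For a unit vector $u$, put
\[
F_r(u)=u\cdot\Sym^{r-1}(u^\perp)\subseteq\Sym^r(\mathcal E).
\]
The $r$-th moments of $(H,\varepsilon_1)$ define a linear functional on $\Sym^r(\mathcal E)$. As the free moments vary, it ranges over all functionals vanishing on $F_r(e)$. The vector $u$ is a candidate exactly when these functionals also vanish on $F_r(u)$ for $3\le r\le m$. At order $r$ this imposes $\dim F_r(u)-\dim(F_r(u)\cap F_r(e))$ independent linear conditions.

Let $u\ne\pm e$. If $uq=eq'$ is a nonzero element of the intersection, then $e$ divides $q\in\Sym^{r-1}(u^\perp)$, which forces $e\in u^\perp$. There are two cases.

The vectors $u\not\perp e$ form a family of dimension $k$, and for them the intersection is zero. Order three imposes $\binom{k+1}{2}$ conditions, which exceeds $k$ if $k\ge2$. If $k=1$ and $p\ge5$, orders three and four together impose two conditions.

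The vectors $u\perp e$ form a family of dimension $k-1$. At order three the intersection is $ue\cdot(u^\perp\cap e^\perp)$, so there are $\binom{k+1}{2}-(k-1)$ conditions. This exceeds $k-1$ because $k^2-3k+4>0$.

In both cases the number of conditions exceeds the dimension of the family. The moments violating (c) thus form a semialgebraic set of positive codimension for each $\Omega$. Their union over $\Omega$ is semialgebraic and has measure zero, so it lies in a proper algebraic set.

Finally, if $(p,k)=(4,1)$, the candidates are the solutions of one homogeneous cubic equation in two variables. The cubic is nonzero whenever $\E[H\varepsilon_1^2]\neq0$, since $H$ is then not a candidate.
\end{proof}

\begin{remark}\label{rem:dependence}
Dependence supplies the identifying information here, so Theorem~\ref{thm:ident} does not cover LiNGAM. If the entries of $\xi$ are independent, $\varepsilon_1$ can trade places with any confounder of $X_1$, and $B$ need not be unique \citep{Hoyer2008}. Condition (b) also excludes a single volatility factor common to all disturbances. Remark~\ref{rem:proportional} shows that moment equations cannot order the last two variables in that case.
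\end{remark}

\subsection{Non-identifiability with fewer observed variables}

The next result shows that no other feature of the distribution can replace the steps above. Its proof is in Appendix~\ref{sec:proofs}.

\begin{theorem}[Failure below the threshold]\label{thm:failure}
Under Assumption~\ref{ass:seq}, each of the following occurs robustly.
\begin{enumerate}
\item[(i)] For $p\le k+1$, every causal order admits a continuum of competitors with distinct coefficient matrices.
\item[(ii)] For $p=k+2$, the same holds for every order that begins with $X_1$.
\item[(iii)] For $(p,k)=(4,1)$, three distinct coefficient matrices give the same law of $X$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The identification threshold]\label{thm:main}
Let $p\ge2$ and $k\ge1$. Under Assumption~\ref{ass:seq}, the matrix $B$ is generically identifiable if and only if $p\ge k+3$ and $(p,k)\neq(4,1)$.
\end{theorem}

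\begin{proof}
The minors expressing general position, and those used for (a) and (b) in Proposition~\ref{prop:generic}, are polynomials on $\Theta_p$. The exceptional set for (c) does not depend on $B$ or $\Lambda$. So in the stated range Assumption~\ref{ass:detect} holds outside a proper algebraic subset of $\Theta_p$, and Theorem~\ref{thm:ident} applies. Theorem~\ref{thm:failure} covers all other pairs $(p,k)$.
\end{proof}

\section{A causal discovery algorithm under hidden confounding}
\label{sec:algorithm}

Under confounding, regression along a known causal order gives biased coefficients. The proofs above lead to a different procedure. Under Assumptions~\ref{ass:seq} and~\ref{ass:detect}, it returns $B$ from the law of $X$ without knowledge of $k$ or of the order.

\begin{enumerate}
\item Compute each $W_i$ as the span of the vectors $\E[X\psi(X_i)]$ over bounded functions $\psi$. Label the variable of smallest dimension as $X_1$, and set $k=\dim W_1-1$.
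\item Choose $f,g,\psi$ as in Lemma~\ref{lem:columns}; equivalently, so that $C_f$ is invertible and $C_gC_f^{-1}$ has distinct eigenvalues. Arrange the eigenvectors in the unique way that gives a nonzero diagonal, and scale the diagonal to one. This is $A_-$.
\item Solve the linear equations \eqref{eq:Ymoments} for the moments of $Y$ up to order $m$.
\item Use these moments to solve for a candidate $\zeta$. Scale $\E[Y\zeta]$ to have first entry one. This is $a_1$. Return $B=I-A^{-1}$.
\end{enumerate}

The first two steps already give the weighted DAG on $X_2,\dots,X_p$. They use only conditional means and covariances given one variable at a time.

\section{Bounds in the bivariate case}
\label{sec:bounds}

Below the threshold, mean independence still implies inequalities. Take $p=2$ and $k=1$. The covariance matrix alone is compatible with every value of $\beta_{21}$; compare \citet{Chalak2021}. Independence, non-Gaussianity and a sign restriction identify it \citep{Lewbel2024}. Sequential mean independence lies between these cases.

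Let $b$ be the least squares slope of $X_2$ on $X_1$, and put $R=X_2-bX_1$ and $\tau=\Var(R)/\Var(X_1)$. When $0<\Pr(X_1>x)<1$, the grouping slope of \citet{Wald1940} is
\[
w(x)=\frac{\E[X_2\one_{X_1>x}]}{\E[X_1\one_{X_1>x}]},
\]
and its denominator is positive. Let $w^-$ and $w^+$ be its infimum and supremum, possibly infinite.

\begin{proposition}[Nonlinearity bounds the bias]\label{prop:bounds}
If $\E[X_2\mid X_1]$ is not linear, then $w^-<b<w^+$ and
\[
b-\frac{\tau}{w^+-b}\;\le\;\beta_{21}\;\le\;b+\frac{\tau}{b-w^-}.
\]
\end{proposition}

The proof combines the attenuation of grouping estimators under measurement error \citep{Pakes1982} with a covariance inequality of the kind used by \citet{Frisch1934}.

\begin{proof}
The right-continuous function $x\mapsto\E[R\one_{X_1>x}]$ has integral $\E[RX_1]=0$. It is not identically zero, because $\E[R\mid X_1]\ne0$. So it takes both signs, and $w^-<b<w^+$.

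If $\lambda_1\lambda_2=0$, then $\beta_{21}=b$. Otherwise rescale $H$ so that $\lambda_1=1$, and put $c=\beta_{21}+\lambda_2$. Then $X_2-cX_1=\varepsilon_2-\lambda_2\varepsilon_1$, and Assumption~\ref{ass:seq} gives
\[
\E[(X_2-cX_1)\one_{X_1>x}]=-\lambda_2\,\E\bigl[\varepsilon_1(\one_{H+\varepsilon_1>x}-\one_{H>x})\bigr].
\]
The integrand on the right is nonnegative. If $\lambda_2>0$, it follows that $c\ge w^+$. Also $b-\beta_{21}=\lambda_2\Var(H)/\Var(X_1)>0$, and
\[
\Var(\varepsilon_2)=\Cov(X_2-cX_1,\,X_2-\beta_{21}X_1)=\Var(X_1)\{\tau-(c-b)(b-\beta_{21})\}.
\]
Hence $0<b-\beta_{21}\le\tau/(w^+-b)$. If $\lambda_2<0$, apply this to $-X_2$.
\end{proof}

\begin{example}
Let $H=\pm2$ and $\varepsilon_1=\pm1$ have fair signs, let $\varepsilon_2$ be centered with variance $\sigma^2$, and let the three be independent. Set $X_1=H+\varepsilon_1$ and $X_2=H+\varepsilon_2$, so that $\beta_{21}=0$. Then $b=4/5$, $w^-=2/3$, $w^+=1$ and $\tau=(4/5+\sigma^2)/5$. The interval is $[-\sigma^2,\,2+3\sigma^2/2]$. Its lower end tends to the true effect as $\sigma\to0$, although the least squares bias remains $4/5$.
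\end{example}

\section{Conclusion}

Sequential mean independence generically identifies a linear causal model on $p\ge5$ variables with up to $p-3$ hidden confounders, and this number cannot be increased. A system of six variables, the size of the oil market model of \citet{Mesters2026}, can accommodate three. The pairwise form of the assumption accommodates none.

Our results concern the population distribution. Estimation will be difficult when the conditional variances in (b) are nearly dependent, and we have not studied finite samples. We have also assumed that the hidden variables precede the observed ones. In LiNGAM this costs no generality for total effects, since independent disturbances can be reordered. One-sided restrictions do not allow this, and the threshold may depend on where the hidden variables enter the causal order.

\appendix

\section{Omitted proofs}\label{sec:proofs}

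We treat the pairwise and sequential models together. Fix $d\ge3$, and let $\cP_r$ be the span of the free monomials of degree $r$ in the model at hand. The first lemma reduces equality of distributions to linear algebra.

\begin{lemma}[Realization]\label{lem:realize}
Let $\Omega=\diag(\Omega_H,D)$ be positive definite, let $q(t)=t^\top\Omega t$, and let $P=P_3+\dots+P_d$ with $P_r\in\cP_r$. If $P$ is small enough, locally uniformly in $\Omega$, then
\[
\varphi(t)=\tfrac12e^{-3q(t)/4}+\bigl(\tfrac12+P(\mathrm it)\bigr)e^{-q(t)/4}
\]
is the characteristic function of a smooth positive density. This density has mean zero and covariance $\Omega$, and satisfies the mean-independence restrictions. The map from $(\Omega,P)$ to the free moments of orders $2,\dots,d$ is open.
\end{lemma}

\begin{proof}
Let $n_c$ be the density of $N(0,c\Omega)$. Then $\varphi$ is the Fourier transform of
\[
\tfrac12n_{3/2}+\tfrac12n_{1/2}+P(-\partial)n_{1/2}.
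\]
The last term is a real polynomial times $n_{1/2}$. Its absolute value is at most a constant times $\|P\|\,n_{3/2}$, with a constant that is locally bounded in $\Omega$. This gives positivity. The mass, mean and covariance follow from $\varphi(t)=1-q(t)/2+O(\|t\|^3)$.

Assumption~\ref{ass:seq} is equivalent to the vanishing of $\partial\varphi/\partial t_j$ on $\{t_j=\dots=t_p=0\}$ for each $j$. Condition \eqref{eq:pairwise} is equivalent to its vanishing on each $t_i$-axis with $i<j$. The derivatives of $q$ and of the respective free monomials vanish on these sets, and hence so does that of $\varphi$.

Finally, a free moment $\E[\xi^\alpha]$ of order $r\ge3$ equals $\alpha!$ times the coefficient of $t^\alpha$ in $P_r$, plus a polynomial in $\Omega$ and the lower-degree parts of $P$. The map is therefore triangular with a polynomial inverse.
\end{proof}

The characteristic function of $X$ is $\varphi(M^\top y)$. Two such models thus give the same law of $X$ if they share $\Sigma=M\Omega M^\top$ and
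\begin{equation}\label{eq:match}
P_r'(M'^\top y)=P_r(M^\top y),\qquad 3\le r\le d.
\end{equation}
To solve \eqref{eq:match}, we determine the spaces $\cM_r=\{P_r(M^\top y):P_r\in\cP_r\}$.

\begin{lemma}[Observable moment spaces]\label{lem:spaces}
Let $\Lambda$ be in general position and $r\ge3$.
\begin{enumerate}
\item[(i)] In the pairwise model with $k=1$, and in the sequential model with $p\le k+1$, the space $\cM_r$ contains all forms of degree $r$.
\item[(ii)] In the sequential model with $p=k+2$, it is a hyperplane determined by $U_1$ and the first variable of the order.
\item[(iii)] In the sequential model with $(p,k)=(4,1)$ and $r\ge4$, it is determined by $U_1,a_2,a_3,a_4$, and its dimension does not depend on $B$ or $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pair forms $Q(x)$ and $F(y)$ of degree $r$ by $Q(\partial)F$. By the chain rule, $Q$ annihilates $\cM_r$ exactly when $\widetilde Q(t)=Q(Mt)$ contains only forbidden monomials.

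In the pairwise model this means $\widetilde Q=\sum_{i<j}c_{ij}t_i^{r-1}t_j$. The kernel of $M$ contains $v=(1,-\lambda_1,\dots,-\lambda_p)$, which has no zero entry, and the derivative of $\widetilde Q$ along $v$ vanishes. For $i<j$, the coefficient of $t_i^{r-2}t_j$ in this derivative is $(r-1)v_ic_{ij}$. Hence $\widetilde Q=0$, and $Q=0$ because $M$ is onto.

In the sequential model, use the coordinates $z=A^{-1}x$. The condition on $Q$ is that it vanishes on $U$ and that $\partial^2Q/\partial z_j^2$ vanishes on $U_j$ for each $j$. Let $p\le k+2$. Then $U_j=\R^p$ for $j\ge2$, so
\[
Q=Q^*(z_1,\dots,z_p)+\sum_{n=0}^{r-2}z_1^{r-n}Q_n(z_2,\dots,z_p),
\]
where $Q^*$ and $Q_n$ contain only squarefree monomials, of degrees $r$ and $n$. The points of $U_1$ are $z=(z_1,\lambda_2^\top h,\dots,\lambda_p^\top h)$ with $z_1$ and $h$ arbitrary. So the condition for $j=1$ says that $Q_n(\lambda_2^\top h,\dots,\lambda_p^\top h)\equiv0$ for each $n$. Vanishing on $U$ then says that $Q^*(\Lambda h)\equiv0$.

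Since $r\ge3\ge p-k+1$, Lemma~\ref{lem:squarefree} gives $Q^*=0$. It also gives $Q_n=0$ for $n\ge\max(1,p-k)$, and clearly $Q_0=0$. This proves (i). If $p=k+2$, the solutions are exactly the forms $x_1^{r-1}Q_1$ with $Q_1$ linear and vanishing on the hyperplane $U_1$. This proves (ii).

For (iii), identify a vector $a$ with the linear form $a^\top y$. By the definition of the free monomials,
\begin{equation}\label{eq:Mr}
\cM_r=\Sym^r(U)+a_1^2\Sym^{r-2}(U_1)+J_r,\qquad J_r:=\sum_{j\ge2}a_j^2\Sym^{r-2}(U_j).
\end{equation}
Let $\gamma$ be the single column of $\Gamma$. The first two summands span all monomials in $\gamma$ and $a_1$ except $\gamma^{r-1}a_1$. Put $\nu=\lambda_3a_3+\lambda_4a_4$, so that $\gamma-\lambda_1a_1=\lambda_2a_2+\nu$. Since $U_3=\R^4$ and each monomial of $\nu^3$ is divisible by $a_3^2$ or $a_4^2$, the space $J_r$ contains all multiples of $\nu^3$ of degree $r$. Since $\nu\in U_2$, it also contains $a_2^n\nu^{r-n}$ for $n\ge2$. For $r\ge4$, it therefore contains
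\[
(\lambda_2a_2+\nu)^r=(\gamma-\lambda_1a_1)^r .
\]
The coefficient of $\gamma^{r-1}a_1$ on the right is $-r\lambda_1\ne0$. Hence $\cM_r=\Sym^r(U_1)+J_r$, which depends only on $U_1,a_2,a_3,a_4$. Its dimension is constant because $\gamma=(1,1,1,1)$ in the basis $(\lambda_ja_j)_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairwise} and Theorem~\ref{thm:failure}(i), (ii)]
Put $G=\Gamma\Omega_H\Gamma^\top$, so that $\Sigma=G+ADA^\top$. Let $\pi$ be an order allowed by the statement. For $\kappa$ near one, $\Sigma-\kappa G$ is positive definite and has a unique factorization
\[
\Sigma-\kappa G=A'D'A'^\top,
\]
with $D'$ diagonal and $A'$ unit lower triangular in the order $\pi$. Set $\Omega_H'=\kappa\Omega_H$, $\Gamma'=\Gamma$ and $\Lambda'=(A')^{-1}\Gamma$. Then $\Sigma'=\Sigma$.

Choose a base point with $B=0$, with $\Lambda$ in general position, and with no zero entry in $G$. At this point and $\kappa=1$, we have $A'=I$ and $\Lambda'=\Lambda$. So $\Lambda$ and $\Lambda'$ are in general position for $(B,\Lambda,\Omega,\kappa)$ in a compact product neighborhood, which we choose to work for all $\pi$.

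If $\pi$ begins with $X_1$, the first column of $\Sigma$ is congruent modulo $U$ to both $D_1a_1$ and $D_1'a_1'$. Hence $U_1'=U_1$. In all cases, Lemma~\ref{lem:spaces} now gives $\cM_r'=\cM_r$, with constant dimension. So \eqref{eq:match} has a solution. Since the rank is constant, the solution $P'$ of least norm is linear in $P$ and continuous in the other parameters. For all $P$ in a small ball, Lemma~\ref{lem:realize} therefore applies to both models throughout the neighborhood, and they give the same law of $X$. By the same lemma, the parameters of the true models cover an open subset of $\Theta_d$.

If $\pi$ begins with $X_i,X_j$, then
\[
\beta_{ji}'=\frac{\Sigma_{ij}-\kappa G_{ij}}{\Sigma_{ii}-\kappa G_{ii}} .
\]
This is injective in $\kappa$ when $\Sigma_{ij}G_{ii}-\Sigma_{ii}G_{ij}\neq0$. At the base point that quantity is $-D_iG_{ij}\ne0$. After shrinking the neighborhood, distinct values of $\kappa$ give distinct matrices $B'$.
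\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}(iii)]
Work near $B=0$, $\Lambda=(1,1,1,1)^\top$ and $\Omega=I$. Standardize $(H,\varepsilon_1)$ and rotate this pair by an angle $\theta$, leaving $\varepsilon_2,\varepsilon_3,\varepsilon_4$ unchanged. Transform $M$ and $P_3$ accordingly. This preserves $\Sigma$, $U_1$, $a_2,a_3,a_4$ and $P_3(M^\top y)$.

A free monomial containing one of $t_2,t_3,t_4$ becomes a combination of free monomials. So the transformed cubic lies in $\cP_3$ exactly when its coefficient of $s^2t_1$ is zero. If $P_3(s,t_1,0,0,0)=s^3-3st_1^2$ in standardized coordinates, this coefficient is $\pm3\sin3\theta$. It has simple zeros at $0$, $\pi/3$ and $2\pi/3$. By the implicit function theorem, for $P_3$ in a nonempty open cone in $\cP_3$ there are three zeros near these values, depending continuously on the parameters. One of them is $\theta=0$.

At the base point, $X_1=H+\varepsilon_1$ makes an angle $\pi/4$ with the axes. Its coefficients on both rotated variables are therefore nonzero, for each of the three angles. Rescale the second rotated variable to have coefficient one in $X_1$. We obtain three unit lower triangular matrices $A'$, whose first columns are pairwise non-parallel, and in each case $\lambda_1'\ne0$. Both $\gamma-\lambda_1a_1$ and $\gamma'-\lambda_1'a_1'$ span the line $U_1\cap\{x_1=0\}$. So $(\lambda_2',\lambda_3',\lambda_4')$ is a nonzero multiple of $(\lambda_2,\lambda_3,\lambda_4)$, and $\Lambda'$ is in general position.

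The transformed cubic solves \eqref{eq:match} for $r=3$. For $r\ge4$, Lemma~\ref{lem:spaces}(iii) gives $\cM_r'=\cM_r$, and we take the solution of least norm. As before, Lemma~\ref{lem:realize} applies to all three models when $P$ is small, and the parameters of the true models cover an open subset of $\Theta_d$.
\end{proof}

\begin{remark}\label{rem:proportional}
Formula \eqref{eq:Mr} holds for all $p$ and $k$, and it explains why a condition like (b) is needed. Suppose that $\varepsilon_{p-1}$ and $\varepsilon_p$ have proportional conditional variances given $(H,\varepsilon_1,\dots,\varepsilon_{p-2})$. In the factorization of $\Sigma-\kappa G$ above, take $\kappa=1$ and let $\pi$ exchange the last two variables. This changes only the last two columns of $A$, and preserves their span and the quadric $D_{p-1}a_{p-1}^2+D_pa_p^2$.

Expand $\E[(y^\top X)^r]$ by degree in $a_{p-1}\varepsilon_{p-1}+a_p\varepsilon_p$. The part of degree zero lies in $\cM_r'$, and the part of degree one vanishes. The part of degree two is a multiple of the quadric. It lies, with all higher parts, in the ideal generated by $(a_{p-1}')^2$ and $(a_p')^2$. If $\Lambda'$ is in general position, $\cM_r'$ contains all forms of degree $r$ in this ideal. The moments of $X$ then satisfy every moment equation of the model with the last two variables exchanged.
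\end{remark}

\end{document}
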